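# Hierarchical Fixed Point Iterations with Infinite Ratio: a Necessary Error Bound, and Universality on Closed Classes in Finite Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-step algorithm of Wairojjana and Kumam solves a regularized hierarchical fixed point problem when the ratio $\beta_n/\alpha_n$ of its parameters has a finite limit $\tau$. We determine how far this extends to $\tau=\infty$, where the target solves the hierarchical problem itself. Let $\mathcal T$ be any class of nonexpansive self-mappings of a bounded closed convex set in a Hilbert space, each with range at positive distance from the boundary. One choice of parameters with $\beta_n\to0$ gives weak convergence to the target, for every $T\in\mathcal T$ and all upper-level data, if and only if a one-sided error bound with a common gauge holds at the flat faces of the fixed point sets. For power-law parameters the corresponding condition is a Hölder bound. If the space is finite dimensional and $\mathcal T$ is closed, the common gauge is necessary for every method that depends continuously on the data. In that setting, whenever such a method finds the nearest solution to each given point, the Wairojjana–Kumam algorithm does so too, with parameters fixed in advance. Examples show that this last statement needs both the closedness and the finite dimension.

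## 1. Introduction

In what follows, $H\ne\{0\}$ is a real Hilbert space with closed unit ball $\mathbb B$, and $C\subset H$ is nonempty, bounded, closed and convex. After a dilation we may assume $\operatorname{diam}C\le1$. We write $P_K$ for the metric projection onto $K$, and $\mathcal N$ for the set of nonexpansive mappings $C\to C$ with the uniform metric. For $T\in\mathcal N$, the fixed point set $F(T)$ is nonempty, closed and convex.

The mapping $f:C\to H$ is a $\rho$-contraction. The operator $A$ is bounded and self-adjoint, with $\langle Ax,x\rangle\ge\bar\gamma\|x\|^2$, and $0<\gamma<\bar\gamma/\rho$.

Given $S,T\in\mathcal N$, the *hierarchical fixed point problem* asks for a point of

$$\Omega=\Omega(T,S):=\{z\in F(T):\langle (I-S)z,x-z\rangle\ge0\ \ \forall x\in F(T)\}.\tag{1.1}$$

Since $\Omega=F(P_{F(T)}S)$, this set is also nonempty, closed and convex.

Marino and Xu [1] brought the operator $A$ into Moudafi's viscosity method [2] in 2006, and Yao, Cho and Liou [3] studied a two-step method involving $S$ in 2010. In 2012, Wairojjana and Kumam [4] merged the two schemes into

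$$y_n=\beta_nSx_n+(1-\beta_n)x_n,\qquad x_{n+1}=P_C[\alpha_n\gamma f(x_n)+(I-\alpha_nA)Ty_n],\tag{1.2}$$

where $x_1\in C$ and $\alpha_n,\beta_n\in(0,1)$. We keep their labels for the conditions

- (C1) $\alpha_n\to0$ and $\sum\alpha_n=\infty$;
- (C5) $|\alpha_n-\alpha_{n-1}|+|\beta_n-\beta_{n-1}|=o(\alpha_n\beta_n)$;
- (C6) $|1/\beta_n-1/\beta_{n-1}|=O(\alpha_n)$.

By their Theorem 3.3, if these hold and $\beta_n/\alpha_n\to\tau\in(0,\infty)$, then $x_n$ converges to the solution of the variational inequality for $\tau^{-1}(A-\gamma f)+(I-S)$ over $F(T)$. That point need not lie in $\Omega$. To reach $\Omega$ one passes to $\tau=\infty$, where the target is the unique solution of

$$\tilde x\in\Omega,\qquad\langle(A-\gamma f)\tilde x,x-\tilde x\rangle\ge0\quad\forall x\in\Omega.\tag{1.3}$$

For $A=I$, $\gamma=1$ and $f\equiv u\in C$, the target is $P_\Omega u$. Started at $u$, the algorithm then reads

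$$x_1=u,\qquad y_n=\beta_nSx_n+(1-\beta_n)x_n,\qquad x_{n+1}=\alpha_nu+(1-\alpha_n)Ty_n.\tag{1.4}$$

Closely related schemes were studied in this regime by Maingé and Moudafi [5], by Marino and Xu [6], and by Shafiei, Kungurtsev and Marecek [7]. They use error bounds such as $\operatorname{dist}(x,F(T))\le K\|x-Tx\|^q$. Attouch and Czarnecki [8] introduced a condition that involves only normal directions of the lower-level solution set. Versions of it underlie current work, such as that of Boţ, Chenchene, Csetnek and Hulett [9]. In all these papers the geometric hypothesis is a sufficient condition.

The negative results known to us concern other questions, such as the computability of fixed points [10] and the hardness of general bilevel programs [11]. We ask whether an error bound is necessary for (1.2), and whether a different algorithm could avoid it.

For $T\in\mathcal N$ and a unit vector $v$, put

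$$h(T,v)=\min_{z\in F(T)}\langle v,z\rangle,\qquad F_v(T)=\{z\in F(T):\langle v,z\rangle=h(T,v)\},$$

$$e_{T,v}(r)=\sup\{h(T,v)-\langle v,x\rangle:x\in C,\ \|x-Tx\|\le r\}.\tag{1.5}$$

Thus $e_{T,v}(r)\ge0$ measures how far an $r$-approximate fixed point can lie beyond a supporting hyperplane of $F(T)$. We call $v$ *flat for $T$* if the face $F_v(T)$ has more than one point. A *gauge* is a nondecreasing function $\omega:(0,\infty)\to(0,\infty)$ with $\omega(0+)=0$. The relevant condition on a class $\mathcal T\subset\mathcal N$ is the following.

> **(G)** There is one gauge $\omega$ such that $e_{T,v}(r)=O(\omega(r))$ as $r\to0$, for every $T\in\mathcal T$ and every $v$ that is flat for $T$. The implied constant may depend on $T$ and $v$.

For the necessity results we assume that $T$ has a *margin*, meaning that $T(C)+3\eta\mathbb B\subset C$ for some $\eta>0$. This leaves $S$ room to point in every direction. Any nonexpansive self-mapping $T$ of a bounded closed convex set $D$ acquires a margin, and keeps its fixed points, when it is replaced by $TP_D$ on a larger ball.

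Section 3 contains three theorems.

1. Under (G), suitable parameters with $\tau=\infty$ make (1.2) converge weakly to $\tilde x$ (Theorem 3.1).
2. If $T$ has a margin, $\beta_n\to0$, and (1.4) converges weakly to $P_\Omega u$ for all $S$ and $u$, then $T$ satisfies (G) with an explicit gauge determined by the parameters (Theorem 3.2).
3. For a closed class of mappings with margins in finite dimensions, failure of (G) rules out every method for computing the points $P_\Omega u$ whose outputs are continuous in $(T,S)$ (Theorem 3.4).

The first adapts the arguments of [4–6]. The two lower bounds are the contribution of this paper, and we know of no earlier version of either. Their use of the first Baire class as an obstruction to stable approximation goes back to Vinokurov [12]. The exhaustion argument in Theorem 3.4 is familiar from the theory of piecewise continuous functions [13].

## 2. Preliminaries

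We first recall five known facts. The symbols $\to$ and $\rightharpoonup$ denote strong and weak convergence, and $t_+=\max\{t,0\}$.

**Lemma 2.1** (Browder [14]). *If $T\in\mathcal N$, $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$, then $x\in F(T)$.*

**Lemma 2.2** (Marino and Xu [1]). *If $0<\alpha\le\|A\|^{-1}$, then $\|I-\alpha A\|\le1-\alpha\bar\gamma$.*

**Lemma 2.3** (Xu [15]). *Suppose $a_n\ge0$ and $a_{n+1}\le(1-\gamma_n)a_n+\gamma_n\delta_n$ for large $n$, where $\gamma_n\in(0,1)$, $\sum\gamma_n=\infty$ and $\limsup\delta_n\le0$. Then $a_n\to0$.*

**Lemma 2.4** (Wittmann [16]). *For $R\in\mathcal N$ and $z_1=u\in C$, the sequence $z_{n+1}=\frac1{n+1}u+\frac n{n+1}Rz_n$ converges strongly to $P_{F(R)}u$.*

**Lemma 2.5** (Baire; see [17, Section 24]). *A pointwise limit of continuous real functions on a nonempty compact metric space has a point of continuity.*

The next two observations are elementary.

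**Lemma 2.6.** *The mapping $I-S$ takes a single value $w$ on $\Omega(T,S)$. If $w\neq0$, then $\Omega(T,S)\subset F_{w/\|w\|}(T)$.*

*Proof.* Let $z,z'\in\Omega$. Nonexpansiveness of $S$ and the two variational inequalities give

$$\tfrac12\|(I-S)z-(I-S)z'\|^2\le\langle(I-S)z-(I-S)z',z-z'\rangle\le0 .$$

The second assertion now follows from (1.1). ∎

**Lemma 2.7.** *Given gauges $\omega_1,\omega_2,\dots$, there is a gauge $\omega$ with $\omega_k=O(\omega)$ for every $k$.*

*Proof.* Take $\omega=\sum_k2^{-k}\min\{1,\omega_k\}$. ∎

Both lower bounds use the following upper-level mappings. They push points in the direction $-v$. Beyond the hyperplane $\langle v,x\rangle=c$ they also push sideways, with a strength proportional to the squared distance from that hyperplane.

**Lemma 2.8.** *Let $T\in\mathcal N$ satisfy $T(C)+3\eta\mathbb B\subset C$. Let $\|v\|=1$, $c\in\{\langle v,x\rangle:x\in C\}$ and $a,b\in C$. Define*

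$$t(x)=c-\langle v,x\rangle,\qquad s(x)=\Big\langle x-\frac{a+b}2,\,b-a\Big\rangle,$$

$$g_\pm=\eta\Big(-t+\frac{t_+^2}{4(2\pm s)}\Big),\qquad S_\pm=P_C(I-\nabla g_\pm).\tag{2.1}$$

1. *The functions $g_\pm$ are convex on $C$ and $S_\pm\in\mathcal N$. On $C$ we have $\|\nabla g_\pm-\eta v\|\le\eta t_+$ and $\|\nabla g_\pm\|\le2\eta\le1$.*
2. *On $T(C)+\eta\mathbb B$ we have $I-S_\pm=\nabla g_\pm$. In particular, $\Omega(T,S_\pm)$ is the set of minimizers of $g_\pm$ over $F(T)$.*
3. *If $c=h(T,v)$, then $\Omega(T,S_\pm)=F_v(T)$.*
4. *If $c>h(T,v)$, then $s$ is constant on each of the sets $\Omega(T,S_\pm)$.*

*Proof.* (1) Since $\operatorname{diam}C\le1$, we have $\eta\le1/6$ and $\|\nabla s\|\le1$, and $|t|,|s|\le1$ on $C$. Put $\lambda=t_+/(2\pm s)$, so that $0\le\lambda\le t_+\le1$. The function $g_\pm$ is continuously differentiable near $C$, and

$$\nabla g_\pm=\eta v+\frac\eta4\big(2\lambda\nabla t\mp\lambda^2\nabla s\big).$$

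This gives the gradient bounds.

On $C\cap\{t\le0\}$ the function is affine. On $C\cap\{t\ge0\}$ it agrees with a smooth function whose Hessian is

$$\frac{\eta}{2(2\pm s)}\,\zeta\otimes\zeta,\qquad\zeta=\nabla t\mp\lambda\nabla s.\tag{2.2}$$

Since $\|\zeta\|\le2$, this operator lies between $0$ and $I$. Split any segment in $C$ where it crosses $\{t=0\}$. On each piece $\nabla g_\pm$ is monotone and $I-\nabla g_\pm$ is nonexpansive, so the same holds on the whole segment.

(2) For $x\in T(C)+\eta\mathbb B$, the point $x-\nabla g_\pm(x)$ lies in $T(C)+3\eta\mathbb B\subset C$. The projection in (2.1) therefore has no effect. As $F(T)\subset T(C)$, (1.1) becomes the optimality condition for $g_\pm$ over $F(T)$.

(3) In this case $t\le0$ on $F(T)$, so $g_\pm=-\eta t$ there.

(4) On $F_v(T)$ we have $t>0$, and hence $g_\pm\le-\frac34\eta t<0$. Since $g_\pm\ge-\eta t$, every minimizer has $t>0$.

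Let $x,y$ be minimizers. Then $g_\pm$ is constant on $[x,y]$, so (2.2) gives $\langle\zeta,y-x\rangle=0$ along this segment. Because $\nabla\lambda=\zeta/(2\pm s)$, the function $\lambda$ is a positive constant on it. The identity $g_\pm=-\eta t(1-\lambda/4)$ shows that $t$ is constant on the segment, and then so is $2\pm s=t/\lambda$. ∎

## 3. Main Results

We begin with sufficiency, which needs no margin.

**Theorem 3.1.** *Let $\mathcal T\subset\mathcal N$ satisfy (G) with gauge $\omega$. Suppose that (C1) and (C5) hold and that*

$$\tau_n:=\frac{\beta_n}{\alpha_n}\to\infty,\qquad\tau_n\big(\beta_n+\omega(2\beta_n)\big)\to0.\tag{3.1}$$

*Then, for all $T\in\mathcal T$, $S\in\mathcal N$ and all $A,f,\gamma,x_1$ as in Section 1, the sequence (1.2) converges weakly to the solution $\tilde x$ of (1.3). The convergence is strong if $\dim H<\infty$ or if $\Omega$ has more than one point.*

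*For every gauge there are parameters satisfying (C1), (C5), (C6) and (3.1).*

*Proof.* Put $\kappa=\bar\gamma-\gamma\rho>0$, and let $M\ge1$ bound $\|\gamma f(x)-Ay\|$ for $x,y\in C$. Note that (3.1) implies $\beta_n\to0$. The estimates below are for large $n$.

*Step 1: all weak cluster points lie in $\Omega$.* Let $d_n=\|x_{n+1}-x_n\|$. We have $\|y_n-y_{n-1}\|\le d_{n-1}+|\beta_n-\beta_{n-1}|$, so Lemma 2.2 gives

$$d_n\le(1-\kappa\alpha_n)d_{n-1}+M\big(|\alpha_n-\alpha_{n-1}|+|\beta_n-\beta_{n-1}|\big).$$

By (C5), $\beta_{n-1}/\beta_n=1+o(\alpha_n)$. Hence

$$\frac{d_n}{\beta_n}\le\Big(1-\frac{\kappa\alpha_n}2\Big)\frac{d_{n-1}}{\beta_{n-1}}+o(\alpha_n),$$

and Lemma 2.3 yields $d_n=o(\beta_n)$. Also $\|x_{n+1}-Ty_n\|\le M\alpha_n=o(\beta_n)$ and $\|y_n-x_n\|\le\beta_n$. Therefore

$$\|x_n-Ty_n\|=o(\beta_n),\qquad\|x_n-Tx_n\|\le2\beta_n.\tag{3.2}$$

For $p\in F(T)$, monotonicity of $I-S$ gives

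$$\|y_n-p\|^2\le\|x_n-p\|^2-2\beta_n\langle(I-S)p,x_n-p\rangle+\beta_n^2.\tag{3.3}$$

By (3.2), $\|x_n-p\|\le\|y_n-p\|+o(\beta_n)$. Thus $\limsup\langle(I-S)p,x_n-p\rangle\le0$.

A weak cluster point $z$ lies in $F(T)$ by Lemma 2.1, and it satisfies $\langle(I-S)p,z-p\rangle\le0$ for all $p\in F(T)$. Replace $p$ by $z+\varepsilon(p-z)$, divide by $\varepsilon$, and let $\varepsilon\downarrow0$. This gives $z\in\Omega$. If $\Omega$ is a singleton, it follows that $x_n\rightharpoonup\tilde x$.

*Step 2: strong convergence when $\Omega$ is not a singleton.* Let $w=(I-S)\tilde x$. By Lemma 2.6, either $w=0$, or $v=w/\|w\|$ is flat and $\tilde x\in F_v(T)$. In both cases (G) and (3.2) provide a constant $K$ with

$$-\langle w,x_n-\tilde x\rangle\le K\omega(2\beta_n).\tag{3.4}$$

Put $a_n=\|x_n-\tilde x\|^2$ and $\delta_n=\langle\gamma f(\tilde x)-A\tilde x,x_{n+1}-\tilde x\rangle$. Step 1 and (1.3) give $\limsup\delta_n\le0$. The variational characterization of $P_C$ gives

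$$\begin{aligned}a_{n+1}&\le\langle\alpha_n\gamma f(x_n)+(I-\alpha_nA)Ty_n-\tilde x,\;x_{n+1}-\tilde x\rangle\\&\le\frac{\alpha_n\gamma\rho}2(a_n+a_{n+1})+\frac{1-\alpha_n\bar\gamma}2\big(\|y_n-\tilde x\|^2+a_{n+1}\big)+\alpha_n\delta_n .\end{aligned}$$

The coefficient of $a_{n+1}$ on the right is at most $1/2$. Using (3.3) and (3.4), we get

$$a_{n+1}\le(1-\kappa\alpha_n)a_n+\alpha_n\big(2K\tau_n\omega(2\beta_n)+\tau_n\beta_n+2\delta_n\big).$$

Lemma 2.3 shows that $a_n\to0$.

*Step 3: choice of parameters.* Let $\beta_n=(n+1)^{-1/3}$ and

$$b_n=\max\{1,(\beta_n+\omega(2\beta_n))^{-1/2}\}.$$

This sequence is nondecreasing and tends to infinity. Set

$$\tau_1=1,\qquad\tau_n=\min\{\tau_{n-1}+1/n,\;b_n\},\qquad\alpha_n=\beta_n/\tau_n .$$

Then $0\le\tau_n-\tau_{n-1}\le1/n$. If $\tau_n$ were bounded, its increments would eventually equal $1/n$, which is impossible. So $\tau_n\to\infty$, and $\tau_n\le b_n$ gives (3.1).

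Since $b_n\le(n+1)^{1/6}$, we have $(n+1)^{-1/2}\le\alpha_n\le\beta_n$. The increments of $\alpha_n$ and $\beta_n$ are $O(n^{-4/3})$, and those of $1/\beta_n$ are $O(n^{-2/3})$. Conditions (C1), (C5) and (C6) follow. ∎

We say that the parameters $(\alpha_n,\beta_n)$ *solve* $T$ if the sequence (1.4) converges weakly to $P_{\Omega(T,S)}u$ for every $S\in\mathcal N$ and every $u\in C$. The next theorem concerns a single mapping $T$, and it assumes none of (C1), (C5), (C6).

**Theorem 3.2.** *Let $\alpha_n,\beta_n\in(0,1)$ with $\beta_n\to0$. Put $\Lambda_N=1+\sum_{n\le N}\alpha_n$, $B_N=\sum_{n\le N}\beta_n$, and*

$$\omega_*(r)=\inf_{N\ge1}\left\{\sqrt{\frac{\Lambda_N}{B_N}}+\frac{1}{B_N}\sum_{n\le N}\beta_n^2+\frac{Nr}{B_N}\right\}.\tag{3.5}$$

*Suppose that these parameters solve a mapping $T\in\mathcal N$ with a margin, and that $v$ is flat for $T$. Then $\omega_*$ is a gauge, and there is a constant $K$ with*

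$$e_{T,v}(r)\le K\omega_*(r)\qquad\text{for all }r>0 .$$

*Proof.* Fix distinct points $a,b\in F_v(T)$.

*Step 1: $\omega_*$ is a gauge.* Run (1.4) with $S\equiv b$ and $u=a$, so that $\Omega=\{b\}$. Since $[a,b]\subset F(T)$, the iterates are $b+\xi_n(a-b)$, where

$$\xi_1=1,\qquad\xi_{n+1}=\alpha_n+(1-\alpha_n)(1-\beta_n)\xi_n .$$

By hypothesis $\xi_n\to0$, so $\alpha_n\le\xi_{n+1}\to0$. From $\xi_{n+1}\ge(1-\beta_n)\xi_n$ we get $B_N\to\infty$. Summing the inequality $\xi_{n+1}-\xi_n\ge\alpha_n(1-\xi_n)-\beta_n\xi_n$ gives

$$\sum_{n\le N}\alpha_n(1-\xi_n)\le\sum_{n\le N}\beta_n\xi_n=o(B_N).$$

Hence $\Lambda_N=o(B_N)$. Also $\sum_{n\le N}\beta_n^2=o(B_N)$, so $\omega_*(0+)=0$. Finally, $\omega_*$ is nondecreasing and $\omega_*(r)\ge r$.

*Step 2: on average, the iterates cannot lie far beyond the face.* Apply Lemma 2.8 with $c=h(T,v)$. Let $x_n,y_n$ be generated by (1.4) from $(S,u)=(S_+,a)$, and let $x_n',y_n'$ be generated from $(S_-,b)$. Both problems have solution set $F_v(T)$, so $x_n\rightharpoonup a$ and $x'_n\rightharpoonup b$. We show that time spent in $\{t>0\}$ draws these two sequences together.

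Put $\delta=\|b-a\|^2/4$, so that $s(a)=-2\delta$ and $s(b)=2\delta$. Choose $m\ge2$ such that, for all $n\ge m$,

$$s(x_n)\le-\delta,\qquad s(x_n')\ge\delta,\qquad\alpha_{n-1}\le\eta,\qquad16\eta\beta_n\le\delta .$$

For these $n$, both $x_n$ and $x_n'$ lie in $T(C)+\eta\mathbb B$. By Lemma 2.8(2),

$$y_n=x_n-\beta_n\nabla g_+(x_n),\qquad y_n'=x_n'-\beta_n\nabla g_-(x_n').$$

Write $w_n=\nabla g_+(x_n)-\nabla g_-(x_n')$ and $\mu_n=t_+(x_n)^2+t_+(x_n')^2$. Lemma 2.8(1) gives $\|w_n\|^2\le2\eta^2\mu_n$. From (2.1),

$$g_+-g_-=-\frac{\eta\,s\,t_+^2}{2(4-s^2)} .$$

Adding the gradient inequalities for $g_+$ at $x_n$ and for $g_-$ at $x_n'$, we obtain

$$\langle w_n,x_n-x_n'\rangle\ge(g_+-g_-)(x_n)+(g_--g_+)(x_n')\ge\frac{\eta\delta}8\mu_n .$$

By convexity of the squared norm and nonexpansiveness of $T$,

$$\begin{aligned}\|x_{n+1}-x_{n+1}'\|^2&\le\alpha_n+\|x_n-x_n'-\beta_nw_n\|^2\\&\le\alpha_n+\|x_n-x_n'\|^2-\Big(\frac{\eta\delta}4-2\eta^2\beta_n\Big)\beta_n\mu_n\\&\le\alpha_n+\|x_n-x_n'\|^2-\frac{\eta\delta}8\beta_n\mu_n .\end{aligned}$$

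Sum over $m\le n\le N$ and absorb the terms with $n<m$ into the constant. This gives $\sum_{n\le N}\beta_n\mu_n\le K_1\Lambda_N$ for all $N$. By the Cauchy–Schwarz inequality,

$$\sum_{n\le N}\beta_nt_+(x_n)\le\sqrt{K_1\Lambda_NB_N}.\tag{3.6}$$

*Step 3: comparison with an approximate fixed point.* Let $p\in C$ satisfy $\|p-Tp\|\le r$ and $t(p)>0$. We have $\|Ty_n-p\|\le\|y_n-p\|+r$, and both distances are at most $1$. Hence $\|Ty_n-p\|^2\le\|y_n-p\|^2+2r$. For $n\ge m$, convexity of $g_+$ now gives

$$\|x_{n+1}-p\|^2\le\alpha_n+2r+\|x_n-p\|^2-2\beta_n\big(g_+(x_n)-g_+(p)\big)+\beta_n^2 .$$

Since $g_+(p)\le-\frac34\eta t(p)$ and $g_+(x_n)\ge-\eta t_+(x_n)$, it follows that

$$\tfrac32\eta\beta_nt(p)\le\|x_n-p\|^2-\|x_{n+1}-p\|^2+2\eta\beta_nt_+(x_n)+\alpha_n+\beta_n^2+2r .$$

Sum this inequality, use (3.6), and bound $\beta_nt(p)$ by $1$ for $n<m$. We obtain

$$B_N\,t(p)\le K_2\Big(\Lambda_N+\sqrt{\Lambda_NB_N}+\sum_{n\le N}\beta_n^2+Nr\Big)$$

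for all $N$, with $K_2$ independent of $p$, $r$ and $N$. The ratio $\Lambda_N/B_N$ is bounded, so the first term is at most a constant times the second. Divide by $B_N$, take the supremum over $p$, and take the infimum over $N$. ∎

The two theorems combine as follows.

**Corollary 3.3.** *Let $H$ be any real Hilbert space, and let $\mathcal T\subset\mathcal N$ be any class of mappings with margins.*

1. *There are parameters with $\beta_n\to0$ that solve every $T\in\mathcal T$ if and only if (G) holds. They can then be chosen to satisfy (C1), (C5), (C6) and $\beta_n/\alpha_n\to\infty$, and to make (1.2) converge weakly to $\tilde x$ for all $T\in\mathcal T$ and all $S,A,f,\gamma,x_1$.*
2. *Some pair $\alpha_n=(n+1)^{-\theta}$, $\beta_n=(n+1)^{-\sigma}$ with $0<\sigma<\theta<1$ solves every $T\in\mathcal T$ if and only if (G) holds with $\omega(r)=r^q$ for some $q\in(0,1]$. For a given pair, such a bound with $q>(\theta-\sigma)/\sigma$ is sufficient, and the bound with*
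$$q=\min\Big\{\frac{\theta-\sigma}{\theta+\sigma},\frac12\Big\}$$
*is necessary.*

*Proof.* Part (1) follows from Theorems 3.1 and 3.2, because $\omega_*$ depends only on the parameters. If no member of $\mathcal T$ has a flat direction, (G) holds vacuously.

The pairs in (2) satisfy (C1) and (C5). They satisfy (3.1) with $\omega(r)=r^q$ when $\theta-\sigma<q\sigma$, and for each $q\in(0,1]$ such a pair exists.

For necessity, put $k=\min\{(\theta-\sigma)/2,\sigma\}$. Then $\beta_n^2\le(n+1)^{-\sigma-k}$ and $\sigma+k<1$. The expression in braces in (3.5) is therefore $O(N^{-k}+N^\sigma r)$. Taking $N=\lceil r^{-1/(k+\sigma)}\rceil$ gives $\omega_*(r)=O(r^{k/(k+\sigma)})$, which is the stated exponent. ∎

We now allow other algorithms. A *stable method* for $\mathcal T$ assigns to each $u\in C$ a sequence of continuous maps $\Gamma_n^u:\mathcal T\times\mathcal N\to H$ such that

$$\Gamma_n^u(T,S)\to P_{\Omega(T,S)}u\qquad\text{for all }T\in\mathcal T,\ S\in\mathcal N .\tag{3.7}$$

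The method may be designed for the class $\mathcal T$, may be adaptive, and may use all values of $T$ and $S$ at each step. No restriction is placed on its cost or its rate.

**Theorem 3.4.** *Let $\dim H<\infty$, and let $\mathcal T\subset\mathcal N$ be a class of mappings with margins. Assume that $\mathcal T$ is closed, or is a countable union of closed sets. The following are equivalent.*

1. *There is a stable method for $\mathcal T$.*
2. *The class $\mathcal T$ satisfies (G).*
3. *There is one choice of parameters satisfying (C1), (C5), (C6) and $\beta_n/\alpha_n\to\infty$ for which (1.2) converges to $\tilde x$, for all $T\in\mathcal T$ and all $S,A,f,\gamma,x_1$.*

*Proof.* Theorem 3.1 gives (2)⇒(3). Each iterate of (1.4) is continuous in $(T,S)$, so (3)⇒(1). We prove (1)⇒(2).

*Step 1: reductions.* The space $\mathcal N$ is compact by the Arzelà–Ascoli theorem. For fixed $\eta$, the condition $T(C)+3\eta\mathbb B\subset C$ defines a closed subset of it. By Lemma 2.7 we may therefore assume that $\mathcal T$ is compact and that one $\eta$ serves all its members.

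Let $X$ be the separable metric space of triples $(T,v,c)$ with $T\in\mathcal T$, $\|v\|=1$ and $c\in\mathbb R$. Call $Y\subset X$ *tame* if one gauge $\omega$ satisfies $e_{T,v}=O(\omega)$ for all $(T,v,c)\in Y$. Subsets and countable unions of tame sets are tame.

For distinct $a,b$ in a fixed countable dense subset of $C$, let $E_{a,b}$ consist of the triples $(T,v,h(T,v))$ with

$$\langle P_{F_v(T)}b-P_{F_v(T)}a,\;b-a\rangle>\tfrac12\|b-a\|^2.\tag{3.8}$$

If $v$ is flat for $T$, then (3.8) holds for all $a,b$ close enough to two distinct points of $F_v(T)$. It therefore suffices to show that each $E_{a,b}$ is tame. Suppose that $E=E_{a,b}$ is not.

*Step 2: removing the tame part.* Fix a countable base of $X$. Let $W$ be the union of those basic open sets $U$ for which $U\cap E$ is tame. Then $E\cap W$ is tame, so $E'=E\setminus W$ is nonempty. Moreover,

$$U\cap E'\text{ is not tame whenever }U\text{ is open and meets }E'.\tag{3.9}$$

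Indeed, otherwise $U\cap E$ would be tame, which would give $U\subset W$.

Let $Q$ be the closure of $E'$. It is compact. Each $(T,v,c)\in Q$ is a limit of triples $(T_k,v_k,\langle v_k,z_k\rangle)$ with $z_k\in F(T_k)$. A cluster point $z$ of $(z_k)$ lies in $F(T)$ and satisfies $c=\langle v,z\rangle$. Thus Lemma 2.8 applies at every point of $Q$, and $c\ge h(T,v)$ on $Q$.

*Step 3: the triples with $c>h(T,v)$ are dense in $Q$.* Otherwise there is a closed ball $V$ of positive radius, centered at a point of $Q$, such that $c=h(T,v)$ on $Q\cap V$. Put

$$\omega(r)=r+\sup\{e_{T,v}(r):(T,v,c)\in Q\cap V\}.$$

Suppose that $\omega(0+)>0$. By compactness there are $\varepsilon>0$, triples $(T_k,v_k,c_k)\to(T,v,c)$ in $Q\cap V$, and points $p_k\to p$ in $C$, with

$$\|p_k-T_kp_k\|\to0,\qquad c_k-\langle v_k,p_k\rangle\ge\varepsilon .$$

Then $p\in F(T)$ and $\langle v,p\rangle\le c-\varepsilon<h(T,v)$, which is impossible. So $\omega$ is a gauge and $Q\cap V$ is tame. The interior of $V$ meets $E'$, and this contradicts (3.9).

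*Step 4: a contradiction with stability.* To each $(T,v,c)\in Q$ associate the mapping $S_+$ of (2.1), formed with the fixed $a$, $b$ and $\eta$. The formula for $\nabla g_+$ shows that $S_+\in\mathcal N$ depends continuously on the triple. By (3.7), the function

$$\varphi(T,v,c)=s\big(P_{\Omega(T,S_+)}b\big)-s\big(P_{\Omega(T,S_+)}a\big)$$

is a pointwise limit of continuous functions on $Q$.

On the dense set $E'$, Lemma 2.8(3) and (3.8) give $\varphi>\frac12\|b-a\|^2$. On the dense set of Step 3, Lemma 2.8(4) gives $\varphi=0$. Thus $\varphi$ has no point of continuity, contrary to Lemma 2.5. ∎

The conclusion extends to discontinuous methods that tolerate errors in the data, and to randomized methods. The second case uses the standard geometric median device; see [18].

**Corollary 3.5.** *Under the assumptions of Theorem 3.4, statements (1)–(3) hold if, for every $u\in C$, a method of one of the following kinds exists.*

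1. *There are arbitrary maps $\Gamma_n:\mathcal N\times\mathcal N\to C$ and numbers $\delta_n>0$ such that $\Gamma_n(T_n,S_n)\to P_{\Omega(T,S)}u$ whenever $T\in\mathcal T$, $S\in\mathcal N$, and $T_n,S_n$ are within $\delta_n$ of $T,S$.*
2. *There are random points $\Gamma_n(T,S)\in C$, continuous in $(T,S)$ for each value of the random seed, such that for each $T\in\mathcal T$ and $S\in\mathcal N$ they converge to $P_{\Omega(T,S)}u$ with probability greater than $1/2$.*

*Proof.* In case (1), cover $\mathcal N\times\mathcal N$ by finitely many open balls of radius $\delta_n$ in the maximum metric. Average the values of $\Gamma_n$ at their centers by a subordinate partition of unity. The resulting maps are continuous and satisfy (3.7).

In case (2), let $m_n(T,S)$ be the unique minimizer over $C$ of

$$y\mapsto\mathbb E\|y-\Gamma_n(T,S)\|+\|y\|^2/n .$$

It is continuous in $(T,S)$ by dominated convergence, compactness and uniqueness. Fix $(T,S)$ and put $z=P_\Omega u$. Let $\mathcal E$ be the event $\Gamma_n\to z$, and let $p>1/2$ be its probability. For $y\in C$,

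$$\mathbb E\|y-\Gamma_n\|-\mathbb E\|z-\Gamma_n\|\ge(2p-1)\|y-z\|-2\,\mathbb E\big[\|\Gamma_n-z\|\mathbf 1_{\mathcal E}\big].$$

The last expectation tends to zero. At $y=m_n$ the left side is at most $\|z\|^2/n$. Hence $m_n\to z$, and the maps $m_n$ form a stable method. ∎

*Remark 3.6.* The lower bounds use only constant mappings $S$ and the projected gradient steps (2.1). They therefore remain valid when the upper level is restricted to convex minimization with a Lipschitz gradient. They do use the requirement that the method find $P_\Omega u$ for varying $u$, and they make no assertion about methods that seek an unspecified point of $\Omega$. We do not claim that the two exponents in Corollary 3.3(2) are optimal.

The following examples show that (G) is weaker than a common error bound, and that Theorem 3.4 needs its hypotheses on $\mathcal T$ and on $H$.

*Example 3.7.* For $\phi\in[0,1]$, let $\chi(\phi)=1/l$ if $\phi=k/l$ in lowest terms, and let $\chi(\phi)=0$ if $\phi$ is irrational. This function is upper semicontinuous, so the set

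$$D=\operatorname{conv}\{(\cos\phi,\sin\phi,y,z):0\le\phi\le1,\ -\chi(\phi)\le y\le0,\ 0\le z\le1\}\subset\mathbb R^4$$

is compact. Let $C$ be a closed ball containing $D$ in its interior. We omit the dilation that normalizes its diameter. Define

$$T_\phi x=P_D\big[x+(\cos\phi,\sin\phi,0,0)\big].$$

The fixed points of $T_\phi$ are the maximizers over $D$ of the corresponding linear function, so

$$F(T_\phi)=\{(\cos\phi,\sin\phi)\}\times[-\chi(\phi),0]\times[0,1].$$

The map $\phi\mapsto T_\phi$ is injective and $1$-Lipschitz. It is therefore a homeomorphism onto a compact class $\mathcal T$.

The direction $v=(0,0,1,0)$ is flat for every $T_\phi$. For a reduced fraction $k/l$, the point $(\cos\frac kl,\sin\frac kl,-\frac1l,0)$ is fixed by $T_{k/l}$. Hence, for irrational $\phi$,

$$e_{T_\phi,v}\big(|\phi-k/l|\big)\ge1/l.\tag{3.10}$$

Given a gauge $\omega$, choose $r_l\in(0,1/l)$ with $\omega(r_l)\le l^{-2}$. The numbers $\phi$ that satisfy $|\phi-k/l|<r_l$ for reduced fractions with arbitrarily large $l$ form a dense $G_\delta$ set, which contains an irrational number. For that number, (3.10) shows that $e_{T_\phi,v}$ is not $O(\omega)$. We draw four conclusions.

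(a) The one-parameter class $\mathcal T$ has no stable method, by Theorem 3.4.

(b) The subclass with irrational $\phi$ also violates (G). By Corollary 3.3, no parameters with $\beta_n\to0$ solve all its members. It does have a stable method: $P_{F(T_\phi)}$ is continuous in $\phi$ on this subclass, and Lemma 2.4 applies to $P_{F(T_\phi)}S$. Thus Theorem 3.4 fails for $G_\delta$ classes.

(c) If $\phi$ is a Liouville number, (3.10) excludes every Hölder bound. None of the power-law pairs in Corollary 3.3(2) solves this single mapping $T_\phi$.

(d) Delete the fourth coordinate. The same argument shows that the resulting compact class in $\mathbb R^3$ has no error bound $\operatorname{dist}(x,F(T))\le K_T\,\omega(\|x-Tx\|)$ with a common gauge. However, flat directions now occur only for the countably many rational $\phi$. By compactness of $C$, each of those mappings has an error bound with a gauge of its own. Lemma 2.7 gives (G), so one choice of parameters solves the whole class.

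*Example 3.8.* Let $C=\frac12\mathbb B$ and $D=\frac14\mathbb B$. Let $T=LP_D$, where $L$ is linear, $\|L\|\le1$ and $V=\ker(I-L)\neq\{0\}$. Then *some parameters with $\beta_n\to0$ solve $T$ if and only if $I-L$ has closed range.*

To see this, note that $F(T)=V\cap D$. The flat directions are the unit vectors $v\in V^\perp$, and $h(T,v)=0$ for them. If the range is closed, then

$$\operatorname{dist}(x,V)\le K\|x-Lx\|\le2K\|x-Tx\|,$$

where the second inequality uses $\|x-P_Dx\|\le\|x-Tx\|$. So (G) holds with $\omega(r)=r$.

If the range is not closed, there are $p_k\in V^\perp$ with $\|p_k\|=\frac14$ and $0<r_k:=\|p_k-Lp_k\|\to0$. Testing (1.5) with $\pm p_k$ gives $e_{T,v}(r_k)\ge|\langle v,p_k\rangle|$. Under (G), the sequence $p_k/\omega(r_k)$ would be weakly bounded, and hence bounded. This is false, so (G) fails. The assertion now follows from Corollary 3.3.

A concrete instance is $H=\ell^2$ with $L=\operatorname{diag}(1,\frac12,\frac23,\frac34,\dots)$. The closed class $\{T\}$ has a stable method, by Lemma 2.4 applied to $P_{F(T)}S$. Yet no parameters with $\beta_n\to0$ solve $T$, and (G) fails. Thus Theorem 3.4 does not extend to infinite dimensions.
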